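# A Short Proof of the Bellman Equations for Risk-Averse Soft-Robust MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hau, Petrik, Ghavamzadeh, and Russel showed that the entropic risk of the discounted return in an MDP with uncertain transitions obeys Bellman equations whose risk level shrinks geometrically with time. We derive this theorem from one identity between path probabilities. The identity shows that the true value of a policy differs from any proposed value by the entropic risk of the accumulated Bellman residuals, computed under a reweighted law. Policy evaluation, the optimality equations, uniqueness, and the optimality of deterministic Markov policies then follow from the signs of the residuals. The proof covers finite and infinite horizons and all risk levels in $[0,\infty]$. We also give brief proofs of the accompanying approximation and EVaR guarantees.

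## 1 Introduction

The return of a policy in a Markov decision process (MDP) is uncertain for two reasons: transitions are random, and their probabilities are estimates. The risk-averse soft-robust (RASR) framework of Hau et al. [1] applies one risk measure to both sources of uncertainty. Its main theorem, titled *Bellman Equations* in [1, Section 3.1], concerns the entropic risk measure (ERM). It states that ERM at level $\alpha$ is optimized by a dynamic program that uses the mean transition model and the level $\alpha\gamma^t$ at time $t$. The algorithms of [1], including the one for entropic value-at-risk (EVaR), rest on this theorem.

The original argument first establishes a tower property, a scaling rule, a lemma that averages the model over one step, and a lemma on randomized actions proved by duality. Two backward inductions then give the theorem. Two more show that a greedy policy is optimal among history-dependent policies.

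Our first contribution, in Section 3.1, replaces these four inductions with one calculation. After exponentiation, a Bellman equation says that certain one-step weights sum to one. The products of these weights are therefore path probabilities, and their exponents telescope to the return. We carry this out for an arbitrary policy and an arbitrary proposed value function. The proof never nests one risk measure in another or exchanges a risk measure with a maximum over policies. It is given in full in Appendix B.1.

Our second contribution, in Sections 3.2 and 4, is to recover the infinite-horizon error bound and the EVaR guarantees of [1], with the same constants, in a few lines each. Section 5 compares the argument with earlier proofs and credits its ingredients.

## 2 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, $r\colon\mathcal S\times\mathcal A\to\mathbb R$ a reward function, and $s_0$ an initial state. The horizon is $T\le\infty$ and the discount factor is $\gamma\in(0,1]$, with $\gamma<1$ if $T=\infty$. A policy $\pi\in\Pi_{HR}$ assigns an action distribution $\pi_t(\cdot|h_t)$ to each history $h_t=(s_0,a_0,\dots,s_t)$. The randomized and deterministic Markov policies form the subsets $\Pi_{MR}$ and $\Pi_{MD}$. The return over $n$ steps is
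$$\mathfrak R_n^\pi=\sum_{t<n}\gamma^t\,r(S_t,A_t).$$

**Soft-robust MDP.** As in [1], the transition at time $t$ is drawn from a random model $P_t$, and the models $P=(P_t)_{t<T}$ are independent. Put $\bar p_t=\mathbb E[P_t]$. By independence, a history has probability
$$\Pr(h_n)=\mathbb E\Big[\prod_{t<n}\pi_t(a_t|h_t)\,P_t(s_{t+1}|s_t,a_t)\Big]=\prod_{t<n}\pi_t(a_t|h_t)\,\bar p_t(s_{t+1}|s_t,a_t). \tag{1}$$

**Risk measures.** For a bounded random variable $X$, a level $0<\alpha<\infty$, and $\beta\in[0,1)$, define
$$\operatorname{ERM}^\alpha[X]=-\alpha^{-1}\log\mathbb E\big[e^{-\alpha X}\big],\qquad \operatorname{EVaR}^\beta[X]=\sup_{\alpha>0}\Big(\operatorname{ERM}^\alpha[X]+\frac{\log(1-\beta)}{\alpha}\Big).$$
See [2] for background on EVaR. At the endpoints, $\operatorname{ERM}^0=\mathbb E$ and $\operatorname{ERM}^\infty=\operatorname{ess\,inf}$. We use three elementary facts, checked in Appendix A.

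- **(F1)** If $X\le Y+c$ for a constant $c$, then $\operatorname{ERM}^\alpha[X]\le\operatorname{ERM}^\alpha[Y]+c$. Hence ERM commutes with adding constants, lies between $\inf X$ and $\sup X$, and is 1-Lipschitz in the supremum norm.
- **(F2)** The ERM of a finite mixture of distributions is at most the largest ERM of a component.
- **(F3)** The map $\alpha\mapsto\operatorname{ERM}^\alpha[X]$ is continuous on $[0,\infty]$.

## 3 RASR-ERM Framework

Fix $\alpha\in[0,\infty]$. The RASR-ERM problem is to maximize $\operatorname{ERM}^\alpha[\mathfrak R_T^\pi]$ over $\Pi_{HR}$, where the risk is taken jointly over the model and the trajectory. Appendix B proves the statements of this section.

### 3.1 Dynamic Program Formulation

Restarting at time $t$ in state $s$ gives a problem of the same form, with horizon $T-t$, models $(P_{t+k})_k$, and risk level $\alpha\gamma^t$. Its objective and optimal value are
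$$v_t^\pi(s)=\operatorname{ERM}^{\alpha\gamma^t}\Big[\sum_{t\le k<T}\gamma^{k-t}r(S_k,A_k)\ \Big|\ S_t=s\Big],\qquad v_t^\star(s)=\sup_\pi v_t^\pi(s).$$
The supremum ranges over all history-dependent randomized policies of the restarted problem. For a Markov policy, (1) shows that restarting agrees with conditioning on $S_t=s$ whenever that event has positive probability.

A *candidate* is a uniformly bounded sequence $v=(v_t)$ of functions $\mathcal S\to\mathbb R$, with $v_T=0$ if $T<\infty$. The *residuals* of a policy $\pi\in\Pi_{HR}$ against a candidate $v$ are
$$\varepsilon_t(h_t)=\operatorname{ERM}^{\alpha\gamma^t}\big[r(s_t,A)+\gamma v_{t+1}(S')\big]-v_t(s_t), \tag{2}$$
where $A\sim\pi_t(\cdot|h_t)$ and $S'\sim\bar p_t(\cdot|s_t,A)$. They control the error of the candidate.

**Lemma 1 (Residual Bounds).** *Let $\pi\in\Pi_{HR}$, let $v$ be a candidate, and let $n\le T$ be finite. Put $X_n=\mathfrak R_n^\pi+\gamma^nv_n(S_n)$ and $Y_n(h_n)=\sum_{t<n}\gamma^t\varepsilon_t(h_t)$. Then*
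$$\min_{h_n}Y_n\ \le\ \operatorname{ERM}^\alpha[X_n]-v_0(s_0)\ \le\ \max_{h_n}Y_n. \tag{3}$$
*In particular, $v_0^\pi(s_0)\le v_0(s_0)$ if no residual is positive, and equality holds if all residuals vanish.*

The lemma yields the main theorem of [1], which is parts (a) and (b) below. It also yields their theorem on optimal policies, which is part (c).

**Theorem 2 (Bellman Equations).** *Let $\alpha\in[0,\infty]$ and $T\le\infty$.*

*(a) For each $\pi\in\Pi_{MR}$, the value function $v^\pi$ is the unique candidate that satisfies, for all $s$ and $t<T$,*
$$v_t(s)=\operatorname{ERM}^{\alpha\gamma^t}\big[r(s,A)+\gamma v_{t+1}(S')\big],\qquad A\sim\pi_t(\cdot|s),\quad S'\sim\bar p_t(\cdot|s,A). \tag{4}$$

*(b) The optimal value function $v^\star$ is the unique candidate that satisfies, for all $s$ and $t<T$,*
$$v_t(s)=\max_{a\in\mathcal A}\operatorname{ERM}^{\alpha\gamma^t}\big[r(s,a)+\gamma v_{t+1}(S')\big],\qquad S'\sim\bar p_t(\cdot|s,a). \tag{5}$$

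*(c) Let $\pi^\star\in\Pi_{MD}$ be greedy, meaning that each $\pi_t^\star(s)$ attains the maximum in (5). Then $v^{\pi^\star}=v^\star$, so $\pi^\star$ is optimal in $\Pi_{HR}$.*

By (c), defining $v^\star$ through Markov policies, as in the appendix of [1], gives the same function. When $T=\infty$, boundedness takes the place of the terminal condition. Some such condition is necessary, because adding $c\gamma^{-t}$ to $v_t$ preserves (4) and (5).

The reduction to the mean model is a corollary of the Bellman equations in [1]. Here it follows directly from (1).

**Proposition 3 (Mean Model).** *For every $\pi\in\Pi_{HR}$, the return has the same law, and hence the same ERM and EVaR, as in the MDP with known transitions $\bar p$. This ERM also equals the nested objective $\operatorname{ERM}^\alpha[\operatorname{ERM}^\alpha[\mathfrak R_T^\pi\mid P]]$.*

### 3.2 Infinite-Horizon Algorithm

Let $T=\infty$, $0<\alpha<\infty$, and $\bar p_t=\bar p$ for all $t$. All returns lie in an interval of length
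$$D=\frac{\max r-\min r}{1-\gamma}.$$
Let $v^\infty$ be the optimal risk-neutral value function for $\bar p$, and let $\pi^\infty$ be a stationary policy that attains it. Given a planning horizon $T'$, the algorithm of [1] sets $\hat v_t=v^\infty$ and $\hat\pi_t=\pi^\infty$ for $t\ge T'$. For $t<T'$, it computes $\hat v_t$ by (5) and chooses $\hat\pi_t$ greedily.

**Theorem 4 (Approximation Error).** *The policy $\hat\pi$ satisfies*
$$v_0^\star(s_0)-v_0^{\hat\pi}(s_0)\le\tfrac18\,\alpha D^2\gamma^{2T'}.$$

## 4 RASR-EVaR Framework

The RASR-EVaR problem is to maximize $\operatorname{EVaR}^\beta[\mathfrak R_T^\pi]$ over $\Pi_{HR}$. The case $\beta=0$ is RASR-ERM with $\alpha=0$, so assume that $L=-\log(1-\beta)$ is positive. We follow the reduction to ERM from [1]. The proofs are in Appendix C.

**Theorem 5 (Optimal Policies).** *RASR-EVaR has an optimal policy in $\Pi_{MD}$. Every RASR-EVaR optimal policy is RASR-ERM optimal at some level $\alpha^\star\in(0,\infty]$.*

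We allow the level $\infty$ because the supremum that defines EVaR need not be attained at a finite level. A constant return is an example.

**Theorem 6 (Discretization Error).** *Let $T=\infty$, $\delta>0$, and $K\ge\sqrt{L/8}\cdot D/\delta$. For $k=0,\dots,K$, let $\pi^k$ be RASR-ERM optimal at level $\alpha_k=L/(k\delta)$, where $\alpha_0=\infty$. If $k$ maximizes $\operatorname{ERM}^{\alpha_k}[\mathfrak R_\infty^{\pi^k}]-L/\alpha_k$, then $\pi^k$ is within $\delta$ of optimal for RASR-EVaR.*

## 5 Related Work

Exponential utility in MDPs goes back to Howard and Matheson [3]. For a known model, Jaquette [4] showed that optimal discounted policies may be nonstationary, and the recursion with a geometrically shrinking risk level appears in Chung and Sobel [5]. Bäuerle and Rieder [6] treat general utilities by enlarging the state space. The known-model ERM and EVaR algorithms are developed further in [7, 8]. Benyamine et al. [9] study independently resampled models, with the risk measure applied only to model uncertainty.

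The shortest recent treatment that we know of is that of Bäuerle, Pitera, and Stettner [10, Theorem 3.1]. They squeeze the infinite-horizon value between two value-iteration sequences. They leave the identification of these iterates with finite-horizon optimal values to the reader, and cite a standard verification procedure for the greedy policy. Lemma 1 supplies both steps. Table 1 compares the arguments.

| Step | Hau et al. [1] | Bäuerle et al. [10] | This paper |
|---|---|---|---|
| Uncertain model | One-step lemma inside the inductions | Not considered | Equation (1) |
| Policy evaluation | First induction | Not in the theorem | $\varepsilon=0$ |
| Optimality equations | Second induction, with duality | Finite-horizon formula, then squeezing | $\varepsilon\le0$ for all policies |
| History dependence | Third induction | Part of that formula | No extra step |
| Greedy policy | Fourth induction | Cited | $\varepsilon=0$ |

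*Table 1: How the parts of Theorem 2 are obtained.*

The ingredients of Lemma 1 are classical. At $\alpha=0$, its telescoping sum is the one behind the performance difference lemma of Kakade and Langford [11]. The reweighted transitions are the twisted kernels of multiplicative ergodic theory and risk-sensitive control [12, 13], which are also used for entropic policy gradients [14]. The last sentence of the lemma is a form of the familiar martingale verification principle.

Our contribution is to combine these ideas so that one identity proves the whole theorem. For evaluating a single Markov policy over a finite horizon, the classical method of exponentiating and conditioning on the first step is equally short. The saving is that optimality, history dependence, greedy policies, and uniqueness need no further inductions.

## 6 Conclusion and Future Work

The RASR-ERM Bellman equations are normalization conditions for a reweighted path law, and multiplying these conditions along a path proves that they are correct. Since Lemma 1 holds for every candidate, it also applies to value functions that solve the equations only approximately. It may therefore be useful for analyzing RASR with function approximation.

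## A Proofs of Section 2

For $0<\alpha<\infty$, (F1) follows from $e^{-\alpha X}\ge e^{-\alpha c}e^{-\alpha Y}$. Fact (F2) holds because $\mathbb E[e^{-\alpha X}]$ under a mixture is an average of its values under the components, and so is at least the smallest of them. Both facts are immediate for the mean and the essential infimum.

In (F3), only the endpoints need comment. The limit at $0$ is the derivative of $-\log\mathbb E[e^{-\alpha X}]$ at $0$, which is $\mathbb E[X]$. For the limit at $\infty$, put $m=\operatorname{ess\,inf}X$ and note that, for every $\eta>0$,
$$m\le\operatorname{ERM}^\alpha[X]\le m+\eta-\alpha^{-1}\log\Pr(X\le m+\eta).$$

## B Proofs of Section 3

### B.1 The Main Theorem

**Proof of Lemma 1.** First let $0<\alpha<\infty$. Along a history, put $d_t=r(s_t,a_t)+\gamma v_{t+1}(s_{t+1})-v_t(s_t)$. Definition (2) says exactly that the weights
$$q_t(a_t,s_{t+1}|h_t)=\pi_t(a_t|h_t)\,\bar p_t(s_{t+1}|s_t,a_t)\,e^{-\alpha\gamma^t(d_t-\varepsilon_t(h_t))}$$
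sum to one over $(a_t,s_{t+1})$. Their product $Q(h_n)=\prod_{t<n}q_t$ is therefore a probability distribution on histories. The sum $\sum_{t<n}\gamma^td_t$ telescopes to $X_n-v_0(s_0)$, so (1) gives
$$\Pr(h_n)\,e^{-\alpha(X_n-v_0(s_0))}=Q(h_n)\,e^{-\alpha Y_n}.$$
Summing over $h_n$ and applying $-\alpha^{-1}\log$, we obtain
$$\operatorname{ERM}^\alpha[X_n]-v_0(s_0)=\operatorname{ERM}_Q^\alpha[Y_n],$$
where the right side is computed under $Q$. It lies between $\min Y_n$ and $\max Y_n$, which proves (3).

For fixed $\pi$, $v$, and $n$, all three terms of (3) are continuous in $\alpha$ by (F3), as there are finitely many histories. Thus (3) also holds at $\alpha=0$ and $\alpha=\infty$.

For the last claim, take $n=T$ if $T$ is finite. Otherwise let $n\to\infty$, so that $X_n\to\mathfrak R_\infty^\pi$ uniformly, and use (F1). ∎

**Proof of Theorem 2.** Each of (4) and (5) has a solution among the candidates. If $T<\infty$, the equations define $v_{T-1},\dots,v_0$ in turn. If $T=\infty$, their right sides define $\gamma$-contractions of the Banach space of bounded sequences, by (F1).

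Let $v$ be any such solution. Restarting preserves the form of both systems, so it suffices to identify $v_0(s_0)$ for an arbitrary $s_0$.

If $v$ solves (4), the residuals of $\pi$ vanish, and Lemma 1 gives $v_0(s_0)=v_0^\pi(s_0)$. This proves (a).

If $v$ solves (5), the residuals of every $\pi\in\Pi_{HR}$ are nonpositive by (F2), and those of a greedy policy $\pi^\star$ vanish. Lemma 1 gives
$$v_0^\pi(s_0)\le v_0(s_0)=v_0^{\pi^\star}(s_0)\qquad\text{for all }\pi\in\Pi_{HR}.$$
This proves (b) and (c). ∎

### B.2 The Remaining Results

**Proof of Proposition 3.** By (1), the two processes have the same finite-dimensional distributions, and hence the same law. For $0<\alpha<\infty$, the nested formula is the identity $\mathbb E[\mathbb E[e^{-\alpha X}\mid P]]=\mathbb E[e^{-\alpha X}]$ with $X=\mathfrak R_T^\pi$. For $\alpha=0$, it is the same identity applied to $X$ itself. For $\alpha=\infty$, it holds because $X\ge c$ almost surely if and only if $\Pr(X\ge c\mid P)=1$ almost surely. ∎

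**Proof of Theorem 4.** Every policy has nonpositive residuals against $\hat v$. For $t<T'$, this is (F2). For $t\ge T'$, it follows from $\operatorname{ERM}\le\mathbb E$ (Lemma 7 in Appendix D) and the risk-neutral Bellman equation. Hence $v_0^\star(s_0)\le\hat v_0(s_0)$ by Lemma 1.

Put $\eta=\alpha\gamma^{T'}D^2/8$. Applying Lemma 7 to the return of $\pi^\infty$ gives $v_{T'}^{\hat\pi}\ge v^\infty-\eta$. Before time $T'$, the residuals of $\hat\pi$ vanish against both $v^{\hat\pi}$ and $\hat v$. Using (3) for each of these candidates, with (F1) in between, we get
$$\begin{aligned}
v_0^{\hat\pi}(s_0)&=\operatorname{ERM}^\alpha\big[\mathfrak R_{T'}^{\hat\pi}+\gamma^{T'}v_{T'}^{\hat\pi}(S_{T'})\big]\\
&\ge\operatorname{ERM}^\alpha\big[\mathfrak R_{T'}^{\hat\pi}+\gamma^{T'}v^\infty(S_{T'})\big]-\gamma^{T'}\eta
\;=\;\hat v_0(s_0)-\gamma^{T'}\eta.
\end{aligned}$$
The loss is therefore at most $\gamma^{T'}\eta$. ∎

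## C Proofs of Section 4

Substitute $z=1/\alpha\in[0,\infty)$ and define
$$\varphi_\pi(z)=\operatorname{ERM}^{1/z}[\mathfrak R_T^\pi]-Lz,\qquad g(z)=\max_{\pi\in\Pi_{HR}}\varphi_\pi(z).$$
By Theorem 2(c), this maximum is attained in $\Pi_{MD}$. Each $\varphi_\pi$ is continuous by (F3) and tends to $-\infty$ as $z\to\infty$. Hence $\operatorname{EVaR}^\beta[\mathfrak R_T^\pi]=\max_{z\ge0}\varphi_\pi(z)$.

**Proof of Theorem 5.** For finite $T$, the set $\Pi_{MD}$ is finite, so $g$ is continuous. For $T=\infty$, (F1) shows that $g$ is the uniform limit of its finite-horizon versions, so it is again continuous. Since $g(z)\to-\infty$, it has a maximizer $z^\star$. No policy has EVaR above $g(z^\star)$, and a greedy policy at level $1/z^\star$ attains this value.

Now let $\pi$ be any optimal policy, and let $z$ maximize $\varphi_\pi$. Then $\varphi_\pi(z)=g(z^\star)\ge g(z)$, so $\pi$ is ERM-optimal at level $1/z$. ∎

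**Proof of Theorem 6.** If $D=0$, every policy is optimal, so let $D>0$. The grid points are $z_j=j\delta/L$, and the condition on $K$ reads $z_K^2\ge D^2/(8L)$. Fix a policy $\pi$. For $z>z_K$, Lemma 7 gives
$$\varphi_\pi(z)-\varphi_\pi(z_K)\le(z-z_K)\Big(\frac{D^2}{8zz_K}-L\Big)\le0.$$
For $z\le z_K$, rounding $z$ up to the grid does not lower the ERM term, again by Lemma 7, and raises $Lz$ by at most $\delta$. Therefore
$$\operatorname{EVaR}^\beta[\mathfrak R_\infty^\pi]\le\max_jg(z_j)+\delta=\varphi_{\pi^k}(z_k)+\delta\le\operatorname{EVaR}^\beta[\mathfrak R_\infty^{\pi^k}]+\delta.\qquad∎$$

## D Technical Lemma

The following estimate comes from the usual proof of Hoeffding's lemma [15]. It is used only for Theorems 4 and 6.

**Lemma 7.** *If $X$ takes values in an interval of length $D$ and $0\le a\le b<\infty$, then*
$$0\le\operatorname{ERM}^a[X]-\operatorname{ERM}^b[X]\le(b-a)D^2/8.$$

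**Proof.** Let $\Lambda(u)=\log\mathbb E[e^{-uX}]$. Then $\Lambda''(u)$ is the variance of $X$ under the law reweighted in proportion to $e^{-uX}$, so $0\le\Lambda''\le D^2/4$. Since $\operatorname{ERM}^a[X]=-\int_0^1\Lambda'(ua)\,du$, the difference in the statement equals
$$\int_0^1\big(\Lambda'(ub)-\Lambda'(ua)\big)\,du.$$
The integrand lies between $0$ and $u(b-a)D^2/4$. ∎
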